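\documentclass[12pt]{article}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,cite}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\ex}{^{\mathrm{ex}}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\K}{\bm K}
\newcommand{\G}{\bm G}
\newcommand{\Q}{\bm Q}
\newcommand{\D}{\bm D}
\newcommand{\B}{\bm B}
\newcommand{\W}{\bm W}

\title{Exactness of the Extended Plefka Expansion\\ for Linear Dynamics: an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the result of Bravi, Sollich and Opper that the extended Plefka expansion is exact in the thermodynamic limit for linear stochastic dynamics with Gaussian couplings. It covers every degree of symmetry of the couplings and the entire stable phase. Seen from any one site, the network is orthogonally equivalent to a chain with asymmetric hopping, plus a triangular matrix with small entries. An exponential weight along the chain shows that the dynamics is stable. The Green's function of the chain is a geometric sequence: its first term is the response, and the scalar product of two such sequences gives the correlation. No limit theorem of Random Matrix Theory is needed. The agreement is obtained for a typical fixed sample of the couplings, at all $N$ sites and all frequencies simultaneously, with an error of order $\sqrt{\ln N/N}$.
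\end{abstract}

\section{Introduction}

Mean field methods describe a large stochastic network by one effective equation for each degree of freedom. The Plefka expansion \cite{plefka} produces such equations for given couplings, and has been adapted to the dynamics of spin systems \cite{biroli,roudi}. Bravi, Sollich and Opper \cite{BSO} extended it to general stochastic differential equations by treating the local two-time responses and correlations as order parameters. Their main exact result concerns linear dynamics with Gaussian couplings of symmetry $\eta\in[-1,1]$: there, the expansion truncated at second order gives the true stationary response and correlation as $N\to\infty$.

The derivation in \cite{BSO} simplifies the Plefka equations by a self-averaging argument and then solves the original dynamics by spectral methods. The response is obtained from the elliptic law \cite{girko}. The correlation is written as a frequency integral of products of two resolvents, which are found by adapting the diagrammatic calculation of Mehlig and Chalker \cite{chalker}, and the integral is done by residues. Mart\'i, Brunel and Ostojic \cite{marti} later studied the same correlation through eigenvector overlaps and through dynamical mean field theory.

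A rigorous argument has to control more than the density of eigenvalues, because the long-time limit is taken first and a single outlying eigenvalue would destroy the steady state. O'Rourke and Renfrew \cite{orourke} exclude outliers for elliptic matrices by estimating least singular values. Erd\H{o}s, Kr\"uger and Renfrew \cite{EKR} prove the two-resolvent formula for $|\eta|<1$ using Hermitization, linearization, local laws and the matrix Dyson equation. Both works apply far beyond Gaussian couplings, and both require a substantial apparatus.

Our aim is to prove the result of \cite{BSO} with none of these tools. A single change of basis gives stability, response and correlation. Its analysis needs only tail bounds for Gaussian and $\chi^2$ variables and the volume bound for nets on a sphere. The self-averaging of the Plefka equations, which also needs proof, follows from the contraction principle.

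The individual devices are known. The change of basis is the Householder reduction that Trotter \cite{trotter} applied to symmetric Gaussian matrices (see also \cite{dumitriu}) and Krishnapur and Vir\'ag \cite{KV} to fully asymmetric ones. Reading off a local Green's function from an equivalent chain is the idea of the recursion method \cite{haydock}. Closest to our approach is the work of Chen, Greenbaum and Trogdon \cite{CGT}. For complex matrices with $\eta=0$, they use the convergence of a fixed corner of the reduced matrix to a shift to express the error of an iterative linear solver by a geometric sum; for resolvent bounds they turn to results on singular values. The exponential weight is that of Combes and Thomas \cite{combes}, familiar for asymmetric chains as the imaginary gauge transformation \cite{hatano}. What we add is that this weight controls the \emph{whole} reduced matrix, for every $\eta$, so that no spectral information has to be imported.

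Section \ref{sec:EPE} recalls the equations whose exactness is in question. We state the result in section \ref{sec:setup}, and prove it by solving the Plefka equations in section \ref{sec:plefka} and the true dynamics in section \ref{sec:exact}. Section \ref{sec:conclusion} discusses its scope. Appendix \ref{app:time} checks that the time-dependent Plefka equations relax to the steady state used in the comparison.

\section{Extended Plefka expansion: linear case}
\label{sec:EPE}

The dynamics is
\begin{equation}
\label{eq:dyn}
\frac{dx_i}{dt}=-\lambda x_i+\sum_jK_{ij}x_j+\xi_i,\qquad
\langle\xi_i(t)\xi_j(t')\rangle=\Sigma\,\delta_{ij}\delta(t-t'),
\end{equation}
for $i=1,\dots,N$, with Gaussian white noise $\xi_i$ and $K_{ii}=0$. Angular brackets denote averages at fixed $\K$. Write $\mu_i$ for the mean of $x_i$, $R_i$ for its local response and $C_i$ for its connected correlation. At second order, the expansion of \cite{BSO} replaces \eqref{eq:dyn} by
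\begin{equation}
\label{eq:eff}
\frac{dx_i}{dt}=-\lambda x_i+\sum_jK_{ij}\mu_j
+\int_0^tds\sum_jK_{ij}K_{ji}R_j(t-s)\,[x_i(s)-\mu_i(s)]+\xi_i+\chi_i,
\end{equation}
where $\chi_i$ is an independent centred Gaussian noise with covariance $\sum_jK_{ij}^2C_j(t,t')$. This defines the approximation, and it is all that we take from \cite{BSO}.

Averaging \eqref{eq:dyn} and \eqref{eq:eff} gives the same equation, so the means are exact for every $\K$. For the other order parameters, \eqref{eq:eff} gives
\begin{align}
\frac{dR_i(t)}{dt}&=-\lambda R_i(t)+\sum_jK_{ij}K_{ji}\int_0^tds\,R_j(t-s)R_i(s),\qquad R_i(0^+)=1,\label{eq:Rt}\\
C_i(t,t')&=C_0R_i(t)R_i(t')\notag\\
&\quad+\int_0^t\!ds\int_0^{t'}\!ds'\,R_i(t-s)R_i(t'-s')\Big[\Sigma\,\delta(s-s')+\sum_jK_{ij}^2C_j(s,s')\Big],\label{eq:Ct}
\end{align}
where the initial values are taken to be uncorrelated, with variance $C_0\ge0$. In a steady state $C_i$ depends only on $t-t'$. The Laplace transforms in the time difference, two-sided for the correlation, then obey
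\begin{gather}
\tilde R_i(z)\Big[\lambda+z-\sum_jK_{ij}K_{ji}\tilde R_j(z)\Big]=1,\label{eq:Rz}\\
\tilde C_i(z)=\tilde R_i(z)\tilde R_i(-z)\Big[\Sigma+\sum_jK_{ij}^2\tilde C_j(z)\Big].\label{eq:Cz}
\end{gather}

The true dynamics has a steady state when all eigenvalues of $\K$ have real part below $\lambda$, namely $\bm x(t)=\int_{-\infty}^tds\,\e^{(\K-\lambda)(t-s)}\bm\xi(s)$. By the convolution theorem its local response and correlation have transforms
\begin{equation}
\label{eq:exact}
\tilde R_i\ex(z)=\big[(\lambda+z-\K)^{-1}\big]_{ii},\qquad
\tilde C_i\ex(z)=\Sigma\big[(\lambda+z-\K)^{-1}(\lambda-z-\K\T)^{-1}\big]_{ii}.
\end{equation}
Outside their domains of convergence, transforms are understood by analytic continuation.

\section{Exactness in the thermodynamic limit}

\subsection{Setup and statement}
\label{sec:setup}

Let the pairs $(K_{ij},K_{ji})$, $i<j$, be independent, real, centred and Gaussian, with
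\begin{equation}
\mathbb E\,K_{ij}^2=\mathbb E\,K_{ji}^2=\frac1N,\qquad \mathbb E\,K_{ij}K_{ji}=\frac\eta N .
\end{equation}
Let $E=\{u+\eta\bar u:|u|\le1\}$ be the filled ellipse with real semi-axis $1+\eta$ and imaginary semi-axis $1-\eta$; it is a segment for $\eta=\pm1$. The Joukowski map
\begin{equation}
\label{eq:g}
\zeta=\frac1g+\eta g
\end{equation}
takes the punctured disc $0<|g|<1$ conformally onto the complement of $E$. Its inverse is $g(\zeta)=(\zeta-\sqrt{\zeta^2-4\eta})/(2\eta)$, with the branch that vanishes at infinity, and $g(\zeta)=1/\zeta$ for $\eta=0$. For each $\epsilon>0$ there is therefore a $\rho<1$ such that
\begin{equation}
\label{eq:rho}
|g(\zeta)|\le\rho\qquad\text{on}\quad\Omega=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,E)>\epsilon\}.
\end{equation}
We set $\delta_N=8\sqrt{\ln N/N}$. In the main text the constants in $O(\cdot)$ depend only on $\eta$, $\epsilon$ and $\Sigma$.

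\begin{theorem}
Let $\eta\in[-1,1]$, $\lambda>1+\eta$ and $0<\epsilon<\lambda-1-\eta$. For all large $N$, the following hold with probability at least $1-N^{-2}$.

\emph{(i)} $\K$ has no eigenvalue in $\Omega$. In particular, \eqref{eq:dyn} has a steady state.

\emph{(ii)} Equation \eqref{eq:Rz} has a unique solution that is analytic for $\lambda+z\in\Omega$ and vanishes at infinity. With this response, \eqref{eq:Cz} has a unique solution whenever $\lambda\pm z\in\Omega$.

\emph{(iii)} Let
\begin{equation}
\label{eq:limit}
\tilde R(z)=g(\lambda+z),\qquad
\tilde C(z)=\frac{\Sigma\,\tilde R(z)\tilde R(-z)}{1-\tilde R(z)\tilde R(-z)}.
\end{equation}
Then, for all sites $i$,
\begin{align*}
|\tilde R_i(z)-\tilde R(z)|+|\tilde R_i\ex(z)-\tilde R(z)|&=O(\delta_N)\qquad\text{whenever }\lambda+z\in\Omega,\\
|\tilde C_i(z)-\tilde C(z)|+|\tilde C_i\ex(z)-\tilde C(z)|&=O(\delta_N)\qquad\text{whenever }\lambda\pm z\in\Omega.
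\end{align*}
\end{theorem}

The allowed values of $z$ include the whole imaginary axis, so the power spectra agree uniformly in frequency. The convergence is almost sure by the Borel--Cantelli lemma, and averaging over $i$ gives the result of \cite{BSO}. One can also average over the samples in the event of the theorem. Some such restriction is needed in general, since at finite $N$ rare samples have no steady state.

We shall use one tail bound throughout. Let $X$ be either a centred Gaussian of variance at most $2/N$, or a variable $\chi^2_k/N$ with $k\le N$ degrees of freedom. Then
\begin{equation}
\label{eq:tail}
\mathbb P\big(|X-\mathbb EX|>\delta\big)\le2\e^{-N\delta^2/8},\qquad0<\delta\le1.
\end{equation}
Indeed, in both cases $\mathbb E\,\e^{sN(X-\mathbb EX)}\le\e^{2Ns^2}$ for $|s|\le1/4$, and Markov's inequality applies with $s=\pm\delta/4$.

\subsection{Extended Plefka expansion}
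\label{sec:plefka}

The sums $\sum_jK_{ij}^2$ and $\sum_jK_{ji}^2$ are distributed as $\chi^2_{N-1}/N$, and $\sum_j(K_{ij}\pm K_{ji})^2$ as $2(1\pm\eta)\chi^2_{N-1}/N$. By \eqref{eq:tail}, polarization and the Cauchy--Schwarz inequality, we have for all $i$
\begin{equation}
\label{eq:rows}
\sum_jK_{ij}^2=1+O(\delta_N),\qquad
\sum_jK_{ij}K_{ji}=\eta+O(\delta_N),\qquad
\sum_j|K_{ij}K_{ji}|\le1+O(\delta_N),
\end{equation}
except with probability $O(N^{-7})$. The rest of this subsection is deterministic.

Let $\lambda+z\in\Omega$ and $g=g(\lambda+z)$. By \eqref{eq:g}, equation \eqref{eq:Rz} says that the vector of responses is a fixed point of
\[
\Phi_i(\bm p)=g+g\,p_i\,h_i(\bm p),\qquad h_i(\bm p)=\sum_jK_{ij}K_{ji}\,p_j-\eta g .
\]
Consider the polydisc $\max_i|p_i-g|\le\sigma$, where $\sigma=(1-\rho)/4$. There $|p_i|\le\rho+\sigma$ and $|h_i|\le\sigma+O(\delta_N)$. The Lipschitz constant of $\Phi$ in the maximum norm is thus at most $\rho\,[\rho+2\sigma+O(\delta_N)]$, which is below $\rho$ for large $N$. As $\Phi$ moves the centre by only $O(\delta_N)$, it maps the polydisc into itself. It has a unique fixed point there, and
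\begin{equation}
\label{eq:Rplefka}
\tilde R_i(z)=g+O(\delta_N).
\end{equation}
The fixed point is analytic in $z$, being the uniform limit of the iterates of the centre. It is $O(|g|)$ by the form of $\Phi$, so it vanishes at infinity. Any other analytic solution that vanishes at infinity lies in the polydisc for large $|z|$, and so coincides with this one because $\Omega$ is connected.

For the correlation it costs nothing to allow two arguments. Let also $\lambda+z'\in\Omega$ and $g'=g(\lambda+z')$, and consider
\begin{equation}
\label{eq:Gamma}
\tilde\Gamma_i(z,z')=\tilde R_i(z)\tilde R_i(z')\Big[1+\sum_jK_{ij}^2\,\tilde\Gamma_j(z,z')\Big].
\end{equation}
By \eqref{eq:rows} and \eqref{eq:Rplefka}, the right hand side is an affine contraction in the maximum norm, with constant at most $\rho^2+O(\delta_N)\le\rho$. It moves the vector with all entries equal to $gg'/(1-gg')$ by $O(\delta_N)$. Hence \eqref{eq:Gamma} has a unique solution, and
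\begin{equation}
\label{eq:Cplefka}
\tilde\Gamma_i(z,z')=\frac{gg'}{1-gg'}+O(\delta_N).
\end{equation}
The unique solution of \eqref{eq:Cz} is then $\tilde C_i(z)=\Sigma\,\tilde\Gamma_i(z,-z)$. This proves (ii) and the Plefka half of (iii).

\subsection{Exact solution}
\label{sec:exact}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\bm e_i$ for the coordinate vectors. Put
\[
\G=\K\T+\bm\Delta ,
\]
where $\bm\Delta$ is diagonal and independent of $\K$, with independent centred Gaussian entries of variance $(1+\eta)/N$. Then
\begin{equation}
\label{eq:cov}
\mathbb E\,G_{ij}G_{kl}=\frac1N(\delta_{ik}\delta_{jl}+\eta\,\delta_{il}\delta_{jk}),
\end{equation}
so the law of $\G$ is invariant under orthogonal conjugation.

\subsubsection{Reduction to a chain}

\emph{For every fixed real unit vector $\bm v$ there is a random orthogonal matrix $\Q$ with $\Q\bm e_1=\bm v$ and}
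\begin{equation}
\label{eq:chain}
\bm H:=\Q\T\G\Q=\B+\eta\B\T+\W .
\end{equation}
\emph{The only nonzero entries of $\B$ are $B_{n+1,n}=b_n\ge0$, where $b_n^2$ is distributed as $\chi^2_{N-n}/N$. The matrix $\W$ is upper triangular, and each of its entries is a centred Gaussian of variance at most $2/N$.}

We prove this by induction on the size of the matrix, keeping the factor $1/N$ in \eqref{eq:cov} fixed; for size $d$, the variable $b_n^2$ has $d-n$ degrees of freedom. Size one is trivial. By invariance we may take $\bm v=\bm e_1$. Write
\[
\G=\begin{pmatrix}G_{11}&\eta\bm a\T+\bm w\T\\ \bm a&\G'\end{pmatrix}.
\]
By \eqref{eq:cov}, $G_{11}$, $\bm a$, $\bm w$ and $\G'$ are independent. The vectors $\bm a$ and $\bm w$ are isotropic Gaussians with variances $1/N$ and $(1-\eta^2)/N$ per component, and $\G'$ again satisfies \eqref{eq:cov}. Conditionally on $\bm a$, apply the induction hypothesis to $\G'$ and the vector $\bm a/|\bm a|$. This gives a matrix $\Q'$ that depends only on $\bm a$ and $\G'$. With $\Q=\operatorname{diag}(1,\Q')$,
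\[
\Q\T\G\Q=\begin{pmatrix}G_{11}&\eta|\bm a|\bm e_1\T+\bm w\T\Q'\\ |\bm a|\bm e_1&(\Q')\T\G'\Q'\end{pmatrix}.
\]
Since $\bm w$ is independent of $\Q'$, the row $\bm w\T\Q'$ has the same law as $\bm w\T$. This is \eqref{eq:chain}, with $b_1=|\bm a|$.

Set $b_0=b_N=0$, and call $\bm v$ \emph{$\delta$-good} if its decomposition satisfies
\begin{equation}
\label{eq:good}
|W_{nk}|\le\delta,\qquad b_n\le1+\delta,\qquad|1-b_n|\le\delta+\frac nN\qquad(1\le n,k\le N).
\end{equation}
There are at most $N^2$ random variables $W_{nk}$ and $b_n^2$, and $|1-b_n|\le|1-b_n^2|$. So \eqref{eq:tail} gives
\begin{equation}
\label{eq:bad}
\mathbb P(\bm v\text{ is not $\delta$-good})\le2N^2\e^{-N\delta^2/8}.
\end{equation}
Near its first site, $\bm H$ thus looks like a chain with forward hopping $1$ and backward hopping $\eta$.

\subsubsection{Stability}

\emph{There is a constant $M=M(\epsilon)$ such that, except with probability exponentially small in $N$,}
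\begin{equation}
\label{eq:stable}
\zeta-\G\ \text{ is invertible and }\ \|(\zeta-\G)^{-1}\|\le M\quad\text{for all }\zeta\in\Omega .
\end{equation}

The obstacle is that $\W$ has small entries but in general not a small norm. Because it is triangular, an exponential weight removes this obstacle. Let $r=1+\epsilon/16$ and $\D=\operatorname{diag}(1,r,\dots,r^{N-1})$. Conjugation by $\D$ multiplies the entry $(n,k)$ by $r^{n-k}$. If $\bm v$ is $\delta$-good, with $\delta\le1$, then
\begin{equation}
\label{eq:gauge}
\D\bm H\D^{-1}=r\B+\frac\eta r\B\T+\D\W\D^{-1},\qquad
\|\D\W\D^{-1}\|\le\delta\sum_{k\ge0}r^{-k}=\frac{\delta r}{r-1},
\end{equation}
where the bound follows by adding up the norms of the successive diagonals.

Take a complex unit vector $\bm y$ and put $\beta=\bm y^\dagger\B\bm y$, so that $|\beta|\le1+\delta$. The first two terms of \eqref{eq:gauge} contribute $r\beta+\eta\bar\beta/r$ to $\bm y^\dagger\D\bm H\D^{-1}\bm y$. This is within $4(r-1)=\epsilon/4$ of $\beta+\eta\bar\beta$, which in turn is within $2\delta$ of $E$, by the definition of $E$. Therefore
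\[
\operatorname{dist}\big(\bm y^\dagger\D\bm H\D^{-1}\bm y,\,E\big)\le\frac\epsilon4+2\delta+\frac{\delta r}{r-1}\le\frac\epsilon2 ,
\]
once we fix $\delta=\delta_0$ small enough, depending only on $\epsilon$. For $\zeta\in\Omega$ it follows that $|(\zeta-\D\bm H\D^{-1})\bm y|\ge\epsilon/2$ for all unit vectors $\bm y$. So this matrix, and with it $\zeta-\G$, is invertible. As $\D\bm e_1=\bm e_1$ and $\|\D^{-1}\|=1$,
\begin{equation}
\label{eq:column}
|(\zeta-\G)^{-1}\bm v|=\big|\D^{-1}(\zeta-\D\bm H\D^{-1})^{-1}\bm e_1\big|\le\frac2\epsilon\qquad\text{for all }\zeta\in\Omega .
\end{equation}

To pass from one vector to all vectors, fix an integer $m\ge16\ln5/\delta_0^2$ and split the coordinates into $m$ blocks of size at most $N/m+1$. The unit sphere of $\mathbb R^d$ has a $\frac12$-net of at most $5^d$ points \cite[section 4.2]{vershynin}; choose such a net in each block. By \eqref{eq:bad}, all the net points are $\delta_0$-good except with probability at most $10mN^2\e^{-N\delta_0^2/16}$. When they are, the supremum $S$ of $|(\zeta-\G)^{-1}\bm v|$ over the real unit vectors of a block satisfies $S\le2/\epsilon+S/2$, that is, $S\le4/\epsilon$. Splitting a complex unit vector into its real and imaginary parts on each block gives \eqref{eq:stable}, with $M=8m/\epsilon$.

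\subsubsection{Response and correlation}

Suppose now that \eqref{eq:rows} and \eqref{eq:stable} hold, that $\|\bm\Delta\|\le\delta_N$, and that every $\bm e_i$ is $\delta_N$-good. By \eqref{eq:tail} and \eqref{eq:bad} this fails with probability $O(N^{-5})$, which is below $N^{-2}$ for large $N$. Once $M\delta_N\le1/2$, the Neumann series gives
\begin{equation}
\label{eq:stableK}
\|(\zeta-\K\T)^{-1}\|=\|(\zeta-\G+\bm\Delta)^{-1}\|\le2M\qquad\text{for all }\zeta\in\Omega ,
\end{equation}
which proves (i).

Fix a site $i$ and take the decomposition \eqref{eq:chain} for $\bm v=\bm e_i$. For $\zeta\in\Omega$ and $g=g(\zeta)$, consider the geometric sequence
\[
\bm\gamma(\zeta)=(g,g^2,\dots,g^N)\T,\qquad|\bm\gamma(\zeta)|=O(1).
\]
Equation \eqref{eq:g} says that $\zeta g^n=g^{n-1}+\eta g^{n+1}$. Hence
\begin{equation}
\label{eq:residual}
[(\zeta-\bm H)\bm\gamma]_n=(1-b_{n-1})g^{n-1}+\eta(1-b_n)g^{n+1}-\sum_{k\ge n}W_{nk}g^k .
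\end{equation}
For $n=1$ the first term equals $1$. By \eqref{eq:rho} and \eqref{eq:good}, everything else on the right is $O\big((\delta_N+n/N)\rho^{n-1}\big)$. Summing over $n$, we obtain $(\zeta-\bm H)\bm\gamma=\bm e_1+O(\delta_N)$ in Euclidean norm. In the original basis, and after absorbing $\bm\Delta\Q\bm\gamma$ into the error, this reads $(\zeta-\K\T)\Q\bm\gamma=\bm e_i+O(\delta_N)$. By \eqref{eq:stableK},
\begin{equation}
\label{eq:green}
(\zeta-\K\T)^{-1}\bm e_i=\Q\,\bm\gamma(\zeta)+O(\delta_N).
\end{equation}

The matrix $\Q$ is real and orthogonal, has first column $\bm e_i$, and does not depend on $\zeta$. We multiply \eqref{eq:green} first by $\bm e_i\T$, and then by the transpose of the same equation at $\zeta'\in\Omega$. With $g'=g(\zeta')$ the results are
\begin{align}
\big[(\zeta-\K)^{-1}\big]_{ii}&=g+O(\delta_N),\label{eq:one}\\
\big[(\zeta-\K)^{-1}(\zeta'-\K\T)^{-1}\big]_{ii}&=\sum_{n=1}^N(gg')^n+O(\delta_N)=\frac{gg'}{1-gg'}+O(\delta_N).\label{eq:two}
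\end{align}
For $\zeta=\lambda+z$ and $\zeta'=\lambda-z$, the left hand sides are $\tilde R_i\ex(z)$ and $\tilde C_i\ex(z)/\Sigma$ by \eqref{eq:exact}. This gives the other half of (iii) and completes the proof of the theorem.\qed

\section{Discussion and Conclusion}
\label{sec:conclusion}

The two calculations agree because they rest on the same quadratic equation and the same geometric series. In the Plefka equations, the term $\eta g$ in \eqref{eq:g} is the memory, and $\sum_n(gg')^n$ arises from feeding the correlation back into the coloured noise. In the true dynamics, $\eta g$ comes from backward hopping along the chain, and $(gg')^n$ is the contribution of its $n$th site. The inequality $|g|<1$ makes the Plefka equations contractive and the Green's function of the chain square summable. This is why the argument reaches every $\lambda>1+\eta$ and needs no case distinction in $\eta$.

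The spectral facts on which other derivations rely appear here as by-products. Part (i) is the absence of outliers, and \eqref{eq:two} is a site-by-site form of the two-resolvent formula of \cite{chalker,EKR} outside the ellipse. The power spectra and relaxation rates analysed in \cite{BSO}, including their limits as $\lambda\to1+\eta$, are properties of the explicit functions \eqref{eq:limit}.

The reduction to a chain uses orthogonal invariance, and so is tied to the Gaussian couplings considered in \cite{BSO}. For other distributions, for variance profiles, or for $\lambda$ approaching $1+\eta$ with $N$, the methods of \cite{orourke,EKR} remain the natural ones. Section \ref{sec:plefka}, on the other hand, applies to any couplings that satisfy \eqref{eq:rows}.

\appendix
\section{Time domain}
\label{app:time}

The theorem compares steady states, as does \cite{BSO}. Here we check that the solution of the initial value problem \eqref{eq:Rt}, \eqref{eq:Ct} converges to the steady state in part (ii). Fix a sample $\K$ as in the proof, and fix $0<\kappa<\lambda-1-\eta-\epsilon$. Then $\lambda+z\in\Omega$ whenever $\operatorname{Re}z\ge-\kappa$.

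We saw that $\tilde R_i(z)=O(|g|)$, and $|g|\le2/|\lambda+z|$ by \eqref{eq:g}. For $\operatorname{Re}z,\operatorname{Re}z'\ge-\kappa$, equations \eqref{eq:Rz} and \eqref{eq:Gamma} therefore give
\[
\tilde R_i(z)-\frac1{\lambda+z}=O\big(|\lambda+z|^{-3}\big),\qquad
\tilde\Gamma_i(z,z')-\tilde R_i(z)\tilde R_i(z')=O\big(|\lambda+z|^{-2}|\lambda+z'|^{-2}\big).
\]
These remainders are analytic and integrable along vertical lines. Laplace inversion shows that $\tilde R_i$ and $\tilde\Gamma_i$ are the transforms of functions $R_i(t)$ and $\Gamma_i(t,t')$ that vanish when a time argument is negative, and are bounded by multiples of $\e^{-\kappa t}$ and $\e^{-\kappa(t+t')}$ respectively. By \eqref{eq:Rz}, $R_i$ solves \eqref{eq:Rt}. By \eqref{eq:Gamma}, $\Gamma_i$ solves \eqref{eq:Ct} with $C_0=1$ and $\Sigma=0$. Convolution commutes with time shifts, so
\begin{equation}
\label{eq:superpose}
C_i(t,t')=C_0\,\Gamma_i(t,t')+\Sigma\int_0^\infty du\,\Gamma_i(t-u,t'-u)
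\end{equation}
solves \eqref{eq:Ct} in general. Locally bounded solutions of these Volterra equations are unique, by Gronwall's inequality. As $t\to\infty$, $C_i(t+\tau,t)$ tends to $\Sigma\int_0^\infty ds\,\Gamma_i(s+\tau,s)$. The two-sided transform of this limit in $\tau$ is $\Sigma\,\tilde\Gamma_i(z,-z)=\tilde C_i(z)$ for $|\operatorname{Re}z|<\kappa$, as required.

The true correlation also has the form \eqref{eq:superpose}, with $\Gamma_i$ replaced by $[\e^{(\K-\lambda)t}\e^{(\K\T-\lambda)t'}]_{ii}$. In both cases the Laplace transform of $C_i(t,t')$ in its two times is that of the kernel multiplied by $C_0+\Sigma/(z+z')$. Comparing \eqref{eq:Cplefka} with \eqref{eq:two}, these double transforms have the same limit as $N\to\infty$ for all $\operatorname{Re}z,\operatorname{Re}z'>0$. In this sense the expansion is exact during the transient too, as was anticipated in \cite{BSO}.

\end{document}
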